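\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\im}{im}
\newcommand{\rb}{\bar\rho}
\newcommand{\vb}{\bar v}
\allowdisplaybreaks

\title{\LARGE\bf Online Probing Removes the Noise Threshold in Data-Driven Resilient Control of Unconstrained Linear Systems under Denial-of-Service}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-driven predictive control can stabilize an unknown linear system whose sensor channel suffers denial-of-service (DoS) attacks. The guarantee of Liu, Sun, Wang, Bullo, and Chen is local, and it needs the noise to lie below a threshold that shrinks as outages lengthen. This paper removes the threshold for stabilizable and observable systems with unconstrained inputs. The controller solves a convex program and renews its data by probing when necessary. It has two tuning constants, which must be large enough for the plant but depend on neither the attack nor the noise. For all bounded offline and online noise, and all attacks with outages shorter than some unknown $T$, the closed loop is globally exponentially input-to-state stable. Its ultimate bound matches the best worst-case bound of model-based control, up to a factor independent of $T$. The guaranteed peak gain is exponential in $T$. For exponentially unstable plants, we also prove two limits on controllers that must handle every plant consistent with noisy data. Those that are linear near the origin cannot remove the threshold, and no deterministic one attains the model-based order of peak gain.
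\end{abstract}

\section{Introduction}
When a feedback loop is closed over a network, an attacker can open it by blocking packets. Resilient control asks how much of this denial-of-service (DoS) a loop can survive. De Persis and Tesi \cite{DT} described attacks through their frequency and duration. Feng and Tesi \cite{FT} showed that a predictor-based controller achieves input-to-state stability (ISS) whenever these two quantities keep the outages bounded. Their result is global and allows noise of any size, but it needs an exact model.

The Fundamental Lemma \cite{Willems,Yu} lets recorded trajectories take the place of a model, and it underlies data-driven model predictive control (MPC) \cite{Coulson,Berberich}. Liu, Sun, Wang, Bullo, and Chen \cite{Liu} brought this approach to systems under DoS. Their main theorem gives local ISS under the attack condition of \cite{FT}, provided that the tuning weights lie in a plant-dependent range and the noise is below a threshold. The threshold decreases with the longest outage, which they describe as a trade-off between robustness and resilience \cite[Remark 7]{Liu}. They also sketch two modifications aimed at global ISS \cite[Remark 8]{Liu}.

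An input-state version of that scheme appears in the survey \cite{Survey}. Recent work on robust data-driven MPC develops terminal ingredients, tubes, and output feedback for loops without packet losses \cite{Yang,WangAngeli,DeoPC}. Learning-based regulation under DoS is studied in \cite{Gao} under a bound on the attack frequency, and limits relating plant uncertainty to lossy channels are derived in \cite{Okano}. When no packets are lost, adaptive control gives exponential stability and a bounded noise gain over a known compact convex set of controllable single-input single-output plants \cite{Miller}. We know of no earlier data-driven ISS guarantee under DoS whose noise tolerance is independent of the outage length.

The aim of this paper is to give such a guarantee, with no limit on the size of the noise. The natural remedy for poor data is to learn online. The difficulty is that a packet holds $\eta$ consecutive outputs, whereas one step of the input-output dynamics involves $\eta+1$ of them. An attacker who lets only isolated packets through never reveals a complete regression sample. We therefore apply a periodic input with an exponentially growing envelope. The response to it repeats itself up to a known factor, and it outgrows the effects of the initial state and of the noise. One late packet then determines a whole trajectory to high accuracy, whichever packet that is.

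Several ingredients come from earlier work. The convex program is adapted from \cite{Berberich,Liu}, with trajectories joined from short segments as in \cite{Markovsky,ODwyer}. Describing a system by its responses to exponentials is the idea of moment matching \cite{Astolfi} and of the frequency-domain Fundamental Lemma \cite{Meijer}. Excitation scaled to the current signals is used in \cite{KS}, and growing inputs that dominate adversarial noise are used in \cite{CH}. Redesigning a controller after a decay test fails is the principle of switching adaptive control \cite{FB}.

Our contributions concern stabilizable and observable plants with unconstrained inputs and attacks on the sensor channel.
\begin{itemize}
\item[\textbf{c1)}] One controller achieves global exponential ISS for all bounded noise and all attacks with bounded outages. It knows neither the online noise bound nor any attack parameter. It needs a bound on the spectral radius and one further constant that is large enough for the plant (Theorem~\ref{thm:main}).
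\item[\textbf{c2)}] Its decay rate does not depend on the attack. Its ultimate bound has the same order in the outage length as that of the best model-based controller (Theorem~\ref{thm:main} and Proposition~\ref{pro:bench}).
\item[\textbf{c3)}] For exponentially unstable plants, the trade-off in \cite{Liu} binds every locally linear controller that stabilizes all plants consistent with the data. Deterministic nonlinear controllers must pay with larger transients. In the worst case the exponent of their peak gain grows linearly with the number of inputs and outputs, as does our upper bound (Theorem~\ref{thm:limits}).
\end{itemize}

\emph{Notation:} Norms are Euclidean for vectors and spectral for matrices, and $\|x\|_R^2=x^\top Rx$. Time intervals consist of integers. We write $x_{[t_1,t_2]}=\col(x_{t_1},\dots,x_{t_2})$ for a stacked window. The Hankel matrix $H_d(x_{[0,N-1]})$ has the columns $x_{[j,j+d-1]}$, $0\le j\le N-d$. The spectral radius of the system matrix $A$ is $\rho$, and
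\[
\Gamma_j:=\sum_{i=0}^{j-1}\|A^i\|.
\]

\section{Preliminaries and Problem Formulation}
\subsection{Networked control systems}
As in \cite{Liu}, the plant and its measurements are
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t,\qquad \zeta_t=y_t+n_t,\qquad t\ge0,
\end{equation}
with $x_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$, and $y_t\in\mathbb R^{n_y}$. The controller knows neither the four matrices nor the online noise bound
\[
\vb:=\sup_{t}\max\{\|w_t\|,\|n_t\|\}<\infty .
\]

\begin{assumption}[Stabilizability and observability]\label{as:sys}
$(A,B)$ is stabilizable, and $\Theta:=\col(C,CA,\dots,CA^{\eta-1})$ has full column rank for a known $\eta\ge1$. In particular, $n_x\le n_y\eta$.
\end{assumption}

\begin{assumption}[Growth bound]\label{as:rho}
A number $\rb>\max\{1,\rho\}$ is known.
\end{assumption}

At each $t\ge\eta$ the sensor sends the packet $\zeta_{[t-\eta,t-1]}$, which an attacker may block. The channel to the actuator is reliable. Whenever the packet arrives, the controller knows
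\[
\tilde z_t:=\col(u_{[t-\eta,t-1]},\zeta_{[t-\eta,t-1]}),\qquad e_t:=\|\tilde z_t\|.
\]
The analysis uses $e_t$ at all $t\ge\eta$, including the blocked instants.

\begin{definition}[Global exponential ISS]
The closed loop is globally exponentially ISS under a class of attacks if there are $\gamma>0$ and $\theta\in(0,1)$ such that $\|x_t\|\le\gamma(\theta^t\|x_0\|+\vb)$ for all $t$, all $x_0$, all bounded noise, and all attacks in the class. The controller starts from its prescribed initial state.
\end{definition}

The letter $c$ denotes positive constants that may change from line to line. They depend only on the plant, on $\rb$, and on the following objects introduced below: the offline input and initial state, the horizon $L$, the weights $R_1,R_2$, and the probing family. Constants $c_K$ may also depend on the tuning constant $K$. Neither kind depends on the attack, on $x_0$, or on the offline or online noise. For example, $\Gamma_j\le c\rb^{\,j}$, and $\Gamma_{L+j}\le\Gamma_L+\|A^L\|\Gamma_j\le c\Gamma_j$ for $j\ge1$.

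Let $\mathcal R$ be the reachable subspace of $(A,B)$, and let $\xi_t$ be the distance from $x_t$ to $\mathcal R$.

\begin{proposition}[Open-loop estimates]
Under Assumption~\ref{as:sys}, there is $\mu\in[1/2,1)$ such that, for all inputs, all $s\ge\eta$, and all $j\ge0$,
\begin{align}
\|x_{s-\eta}\|+\|x_s\|&\le c(e_s+\vb),\label{eq:obs}\\
e_{s+j}&\le c\,\Gamma_{j+1}\Big(e_s+\vb+\max_{s\le t<s+j}\|u_t\|\Big),\label{eq:grow}\\
\xi_{s+j-\eta}&\le c(\mu^je_s+\vb),\label{eq:xi}
\end{align}
where an empty maximum is zero.
\end{proposition}
\begin{proof}
Solving the output equations on $[s-\eta,s-1]$ with a left inverse of $\Theta$ bounds $x_{s-\eta}$. Then $\eta$ steps of \eqref{eq:sys} bound $x_s$, which gives \eqref{eq:obs}. Next,
\[
\|x_{s+i}\|\le\|A^i\|\|x_s\|+\Gamma_i\Big(\|B\|\max_{s\le t<s+i}\|u_t\|+\vb\Big).
\]
Each block of $\tilde z_{s+j}$ is a block of $\tilde z_s$, or an input or measurement from $[s,s+j-1]$. This gives \eqref{eq:grow}.

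Let $\pi$ be the orthogonal projection onto $\mathcal R^\perp$. Since $\mathcal R$ is $A$-invariant and contains $\im B$, we have $\pi x_{t+1}=(\pi A\pi)\pi x_t+\pi w_t$. The matrix $\pi A\pi$ is Schur stable by stabilizability, so \eqref{eq:xi} follows from \eqref{eq:obs}.
\end{proof}

\subsection{Denial-of-Service attack}
Put $\ell_t=1$ if the channel is blocked at time $t$, and $\ell_t=0$ otherwise. A \emph{reception instant} is a time $t\ge\eta$ with $\ell_t=0$. An \emph{outage} is a maximal run of blocked instants. Let $\mathcal D_T$ be the set of attacks whose outages are all shorter than $T$. For an arbitrary attack, let $T_t$ be one plus the length of the longest run of ones in $\ell_0,\dots,\ell_t$.

In the model of \cite{DT,Liu}, an interval of $d$ instants contains at most $\kappa_f+d/\nu_f$ starts of outages and at most $\kappa_d+d/\nu_d$ blocked instants. The main theorem of \cite{Liu} assumes
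\begin{equation}\label{eq:dos}
1/\nu_f+1/\nu_d<1 .
\end{equation}
A run of $d$ blocked instants obeys $d\le\kappa_d+d/\nu_d$. Hence $\nu_d>1$ alone places the attack in $\mathcal D_T$ with $T=\lfloor\kappa_d\nu_d/(\nu_d-1)\rfloor+1$. Results for all the classes $\mathcal D_T$ therefore cover \eqref{eq:dos}.

Our lower bounds use, for $T\ge3$, the periodic attack $\ell^{(T)}\in\mathcal D_T$ that leaves the channel open exactly when $t\bmod T\in\{0,1\}$. It satisfies \eqref{eq:dos} with $\kappa_f=1$, $\nu_f=T$, $\kappa_d=2$, and $1/\nu_d=1-2/T$. All controllers considered are causal and deterministic. Under $\ell^{(T)}$,
\begin{equation}\label{eq:blind}
u_{[kT,(k+1)T-1]}\ \text{ is determined by }\ \zeta_{[0,kT]},\qquad k\ge0 .
\end{equation}

\subsection{Fundamental Lemma}
Let $\mathcal B$ be the space of windows $\col(u_{[0,\eta]},y_{[0,\eta]})$ of the noise-free plant. Let $\mathcal B_c$ consist of the windows that start from a state in $\mathcal R$. We call a matrix $H$ \emph{exact} if $\mathcal B_c\subseteq\im H\subseteq\mathcal B$.

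\begin{assumption}[Pre-collected data]\label{as:data}
A record $(u^s_{[0,N-1]},\zeta^s_{[0,N-1]})$ of \eqref{eq:sys} from an initial state $x^s_0$ is available. Its process and measurement noise are bounded by a known $\varepsilon\ge0$ of any size. The input is persistently exciting of order $\eta+1+n_x$, meaning that $H_{\eta+1+n_x}(u^s)$ has full row rank.
\end{assumption}

\begin{lemma}[Fundamental Lemma without controllability {\cite[Theorem 1]{Yu}}]\label{lem:fl}
If a noise-free trajectory of length $N$ has an input that is persistently exciting of order $\eta+1+n_x$, then the span of the vectors $\col(x_j,u_{[j,j+\eta]})$, $0\le j\le N-\eta-1$, contains $\mathcal R\times\mathbb R^{n_u(\eta+1)}$.
\end{lemma}

Set $\hat H^s:=\col(H_{\eta+1}(u^s),H_{\eta+1}(\zeta^s))$. Let $H^s$ be the corresponding matrix for the noise-free response to $(x_0^s,u^s)$. It is exact by Lemma~\ref{lem:fl}, and linearity gives
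\begin{equation}\label{eq:off}
\|\hat H^s-H^s\|\le c\,\varepsilon .
\end{equation}
The results also cover the case of no offline data. One then puts $\varepsilon=\infty$ and $\hat H^s=0$, and ignores $H^s$.

\subsection{Model-based benchmark}
Suppose that the model is known and the attack lies in $\mathcal D_T$. In the manner of \cite{FT}, one can start a predictor at zero, reset it from each packet, and feed its state to a stabilizing gain. A reset leaves an error of at most $c\vb$, which grows to at most $c\Gamma_T\vb$ during an outage. Thus $\limsup_t\|x_t\|\le c\Gamma_T\vb$, and for $x_0=0$ the bound holds at all times. No controller improves on this order.

\begin{proposition}[Best possible ultimate bound]\label{pro:bench}
Let $T\ge3$ and let the attack be $\ell^{(T)}$. For every controller, every $x_0$, and every $\vb$, some noise bounded by $\vb$ gives $\limsup_t\|x_t\|\ge\Gamma_T\vb/n_x$.
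\end{proposition}
\begin{proof}
The norm of a matrix is at most the sum of the norms of its rows. So some coordinate vector $p$ satisfies $\sum_{j<T}\|p^\top A^j\|\ge\Gamma_T/n_x$. Hence there are $\bar w_0,\dots,\bar w_{T-1}$ of norm at most $\vb$ such that $W:=\sum_{j<T}A^{T-1-j}\bar w_j$ has $\|W\|\ge\Gamma_T\vb/n_x$. Take $n_t=0$, and on each period apply either this sequence or its negative. By \eqref{eq:blind}, the two choices give $x_{(k+1)T}=X\pm W$ with the same $X$. One of these has norm at least $\|W\|$.
\end{proof}

\section{Data-driven Resilient Control under DoS}
We first construct the controller, then prove its stability, and finally show which of its costs cannot be avoided.

\subsection{Data-driven resilient predictive control}
Fix weights $R_1,R_2\succ0$, a constant $K\ge2$, and a horizon $L\ge\eta+n_x$. The choice $L=(n_y+1)\eta$ is always admissible. Given a data matrix $\hat H$, a number $\delta>0$, and a reception instant $s$, consider
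\begin{subequations}\label{eq:mpc}
\begin{align}
\min_{\bar u,\bar y,g,h}\quad&\sum_{i=0}^{L-1}\Big(\|\bar u_i\|_{R_1}^2+\|\bar y_i\|_{R_2}^2+\|g_i\|^2+\delta^{-1}\|h_i\|^2\Big)\nonumber\\
\text{s.t.}\quad&\col(\bar u_{[i-\eta,i]},\bar y_{[i-\eta,i]})+h_i=\hat Hg_i,\qquad i\in[0,L-1],\label{eq:mpc1}\\
&\col(\bar u_{[-\eta,-1]},\bar y_{[-\eta,-1]})=\tilde z_s,\label{eq:mpc2}\\
&\col(\bar u_{[L-\eta,L-1]},\bar y_{[L-\eta,L-1]})=0,\label{eq:mpc3}\\
&\|\bar u_i\|\le Ke_s,\qquad i\in[0,L-1].\label{eq:mpc4}
\end{align}
\end{subequations}
This problem is always feasible: set $\bar u_i$, $\bar y_i$, and $g_i$ to zero for $i\ge0$, and solve for $h$. It is strictly convex on its feasible set, so the minimizer is unique. A \emph{cycle} solves \eqref{eq:mpc} at $s$, applies $\bar u_0,\dots,\bar u_{L-1}$, and then applies zero. It ends at the first reception instant at or after $s+L$.

We next describe how new data are obtained. A \emph{probing family} is a list of $Q\ge1$ pairs $(\lambda,r)$. In each pair, $\lambda\in[\rb^{\,2},\rb^{\,3}]$ is a growth rate and $r=(r_j)_{j\ge0}$ is an $\eta$-periodic sequence in $\mathbb R^{n_u}$. A pair defines a noise-free trajectory $(x^\circ,u^\circ,y^\circ)$ through
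\[
u_j^\circ=\lambda^jr_j,\qquad x_0^\circ=(\lambda^\eta I-A^\eta)^{-1}\sum_{j=0}^{\eta-1}A^{\eta-1-j}Bu_j^\circ .
\]
Since $x^\circ_\eta=\lambda^\eta x^\circ_0$, this trajectory satisfies
\begin{equation}\label{eq:self}
(x^\circ_{j+\eta},u^\circ_{j+\eta},y^\circ_{j+\eta})=\lambda^\eta(x^\circ_j,u^\circ_j,y^\circ_j),\qquad j\ge0 .
\end{equation}
Form $H^p$ by placing the $Q$ blocks $\col\big(H_{\eta+1}(u^\circ_{[0,2\eta-1]}),H_{\eta+1}(y^\circ_{[0,2\eta-1]})\big)$ side by side. The family is called \emph{exciting} if $H^p$ is exact. Such families can be chosen without knowing the system matrices.

\begin{lemma}[Exciting families]\label{lem:family}
Let Assumptions~\ref{as:sys} and~\ref{as:rho} hold.
\begin{enumerate}
\item[a)] Take $n_y+2$ distinct rates. Pair each with each of the $n_u$ sequences that equal a fixed coordinate vector when $\eta$ divides $j$ and vanish otherwise. This family is exciting.
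\item[b)] For any $Q=2(n_u+n_y)+1$ distinct rates, Lebesgue-almost every choice of the $Q$ periodic sequences gives an exciting family.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal W$ be the complexification of $\mathcal R\times\mathbb R^{n_u(\eta+1)}$. Let $Z$ be the matrix with columns $\col(x^\circ_j,u^\circ_{[j,j+\eta]})$, $0\le j<\eta$, over all pairs. It suffices to show that the complex column span of $Z$ is $\mathcal W$. For $|z|>\rho$ put
\[
F(z):=\col\big((zI-A)^{-1}B,\ I,\ zI,\dots,z^\eta I\big),
\]
and note that $\im F(z)\subseteq\mathcal W$.

We claim that a proper subspace $\mathcal V$ of $\mathcal W$ contains $\im F(z)$ for at most $n_x+\eta$ values of $z$. Take a row vector $(p,q_0,\dots,q_\eta)$ that annihilates $\mathcal V$ but not $\mathcal W$. Its product with $F(z)$ is $p(zI-A)^{-1}B+\sum_iq_iz^i$. If this vanished identically, expansion at infinity would give $q_i=0$ for all $i$ and $pA^jB=0$ for all $j$. The row vector would then annihilate $\mathcal W$. So multiplying by $\det(zI-A)$ gives a nonzero polynomial vector of degree at most $n_x+\eta$, and the claim follows.

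Now let $z_1,\dots,z_\eta$ be the $\eta$th roots of $\lambda^\eta$, which we call the nodes of the pair. The discrete Fourier transform of $r$ gives $u_j^\circ=\sum_lz_l^j\hat r_l$. The sequence $\sum_l z_l^j(z_lI-A)^{-1}B\hat r_l$ obeys the noise-free dynamics and \eqref{eq:self}, so it equals $x^\circ_j$. Hence
\[
\col(x^\circ_j,u^\circ_{[j,j+\eta]})=\sum_{l=1}^{\eta}z_l^jF(z_l)\hat r_l .
\]
The Vandermonde matrix $(z_l^j)$ is invertible. Thus the $\eta$ columns of the pair have the same span as the vectors $F(z_l)\hat r_l$. All of this also holds for complex $r$.

In a), every $\hat r_l$ equals the coordinate vector divided by $\eta$. The span of $Z$ therefore contains $\im F(z)$ at $\eta(n_y+2)>n_x+\eta$ nodes, so it equals $\mathcal W$.

In b), first allow complex sequences, so that the $\hat r_l$ are arbitrary. Visit the $\eta Q$ distinct nodes in turn, and choose $\hat r_l$ to enlarge the current span whenever possible. Suppose that the final span is proper. Then fewer than $\dim\mathcal W$ nodes enlarged it and, by the claim, at most $n_x+\eta$ did not. This gives
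\[
\eta Q<2n_x+n_u(\eta+1)+\eta\le\eta(2n_y+2n_u+1),
\]
a contradiction. Hence some minor of $Z$ of order $\dim\mathcal W$ is a nonzero polynomial in the entries of the sequences. Its real zero set has measure zero.
\end{proof}

Fix an exciting family. Given a level $a>0$ and an integer $m\ge1$, the \emph{experiment} for a pair $(\lambda,r)$ starts at a reception instant $t'$ and applies
\[
u_{t'+j}=\alpha\lambda^jr_j,\qquad \alpha:=a+e_{t'} .
\]
It ends at the first reception instant $s\ge t'+m+\eta$. For each $i\in[0,2\eta-1]$, the packet received at $s$ contains exactly one sample $\zeta_{t'+j}$ with $j\equiv i\pmod\eta$. With this $j$, set
\begin{equation}\label{eq:yhat}
\hat y_i:=\lambda^{i-j}\zeta_{t'+j}/\alpha .
\end{equation}
A \emph{refresh} runs the $Q$ experiments back to back. It returns the matrix $\hat H^p$, built like $H^p$ with $\hat y$ in place of $y^\circ$.

The controller works in \emph{stages}. Each stage uses a guess $\tau$ for $T$ and the parameters
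\begin{equation}\label{eq:par}
\theta:=1-\frac1K,\qquad \delta:=\frac{\rb^{-2\tau}}{K},\qquad m:=2\tau+\lceil2\log_{\rb}K\rceil .
\end{equation}
Note that $\rb^{-m}\le\delta/K$. A stage trusts the offline data if $K\varepsilon\le\delta$. Otherwise it watches the decay of $e_s$ and refreshes the data when a test fails. Algorithm~\ref{alg} gives the details.

\begin{algorithm}[h]
\caption{Data-driven resilient control with online probing.}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $L$, $R_1$, $R_2$, $\rb$, $K$, a probing family, $\hat H^s$, and $\varepsilon$.
\STATE Apply zero until the first reception instant. Set $\tau=1$.
\STATE \label{st:stage}\textbf{Start a stage:} compute \eqref{eq:par}. Set $\hat H=\hat H^s$, $a=b=0$, and $t_*$ equal to the current time.
\STATE \label{st:test}Let $s$ be the current time, which is a reception instant.
\IF{$K\varepsilon>\delta$ and $e_s>a+\theta^{s-t_*}b/\delta$}
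\STATE \textbf{Alarm:} set $a=2e_s$ and run a refresh. Let $t_*$ be its final instant. Set $\hat H=\hat H^p$ and $b=e_{t_*}$.
\ENDIF
\STATE Run one cycle and return to line~\ref{st:test}.
\STATE \textbf{Interrupt:} as soon as $\tau$ consecutive packets are lost during a stage, abort the stage. Apply zero until the next reception instant, set $\tau$ to twice the length of that outage, and go to line~\ref{st:stage}.
\end{algorithmic}
\end{algorithm}

\begin{remark}[Comparison with the scheme of \cite{Liu}]
Problem \eqref{eq:mpc} joins windows of length $\eta+1$, so the order of excitation does not grow with $L$. The weight on $g$ does not vanish with the noise level. This keeps the feedback gain bounded as $\delta\to0$, without estimating the system order. Each plan is executed in full, which costs no resilience.
\end{remark}

\subsection{Stability analysis}
Throughout this subsection, Assumptions~\ref{as:sys}--\ref{as:data} hold, $L\ge\eta+n_x$, and the probing family is exciting. We call $\hat H$ \emph{$\delta$-accurate} if $\|\hat H-H\|\le\delta$ for $H=H^s$ or for $H=H^p$. We analyze in turn one cycle, repeated cycles, one refresh, and one stage.

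\begin{lemma}[One cycle]\label{lem:cycle}
There is a constant $c_0\ge1$ with the following property. If $K\ge c_0$, $0<\delta\le1/c_0$, and $\hat H$ is $\delta$-accurate, then a cycle started at $s$ satisfies
\begin{equation}\label{eq:cycle}
e_{s+L}\le c(\delta e_s+\xi_{s-\eta}+\vb),\qquad e_t\le c(e_s+\vb)\quad\text{for }t\in[s,s+L].
\end{equation}
The constants $c_0$ and $c$ do not depend on $K$ or $\delta$.
\end{lemma}
\begin{proof}
Put $\Delta:=\delta e_s+\xi_{s-\eta}+\vb$. Let $\omega$ stack $R_1^{1/2}\bar u_i$ and $R_2^{1/2}\bar y_i$ for $0\le i<L-\eta$, together with all the $g_i$. Constraints \eqref{eq:mpc1}--\eqref{eq:mpc3} read $h=\hat M\omega-S\tilde z_s$, where $S$ is a fixed selection matrix. The cost is $\|\omega\|^2+\delta^{-1}\|h\|^2$. Let $M$ be obtained from $\hat M$ by replacing $\hat H$ with $H$. Apart from zero columns, $\hat M-M$ equals $I_L\otimes(\hat H-H)$. Hence $\|\hat M-M\|\le\delta$.

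\textbf{Step 1: The plan is bounded.} Let $\sigma$ be the smallest nonzero singular value of $M$, and take $c_0\ge2/\sigma$ for both choices of $H$. By Weyl's inequality, each singular value $\varsigma$ of $\hat M$ is at most $\delta$ or at least $\sigma/2$. In both cases $\varsigma/(\varsigma^2+\delta)\le\max\{1,2/\sigma\}$. With $\Lambda:=(\hat M\hat M^\top+\delta I)^{-1}$, we thus have
\[
\|\Lambda\hat M\|\le c,\qquad \|\delta\Lambda\|\le1 .
\]
Without \eqref{eq:mpc4}, the minimizer is
\[
\omega^*=\hat M^\top\Lambda S\tilde z_s,\qquad h^*=-\delta\Lambda S\tilde z_s .
\]
Therefore $\|\omega^*\|\le ce_s$. For $c_0$ large enough this point satisfies \eqref{eq:mpc4}, so it solves \eqref{eq:mpc}. The second bound in \eqref{eq:cycle} now follows from \eqref{eq:grow}.

\textbf{Step 2: The slack is small.} Start the noise-free plant at time $-\eta$ from the orthogonal projection of $x_{s-\eta}$ onto $\mathcal R$, and apply $u_{[s-\eta,s-1]}$. The resulting input-output vector $z'$ satisfies $\|z'\|\le c(e_s+\vb)$ and $\|\tilde z_s-z'\|\le c(\xi_{s-\eta}+\vb)$.

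The state reached at time $0$ lies in $\mathcal R$. It can be steered to zero in $n_x\le L-\eta$ steps and kept there with zero input. Every window of this trajectory belongs to $\mathcal B_c\subseteq\im H$, so $Sz'\in\im M$. Write $Sz'=M\omega'$ with $\|\omega'\|\le\|Sz'\|/\sigma$. Then
\[
-h^*=\delta\Lambda\hat M\omega'+\delta\Lambda(M-\hat M)\omega'+\delta\Lambda S(\tilde z_s-z'),
\]
and hence $\|h^*\|\le c\delta\|\omega'\|+c\|\tilde z_s-z'\|\le c\Delta$.

\textbf{Step 3: The plant follows the plan.} The $i$th planned window equals $Hg_i^*+(\hat H-H)g_i^*-h_i^*$, so it lies within $c\Delta$ of $\mathcal B$. Each measured window $\col(u_{[t-\eta,t]},\zeta_{[t-\eta,t]})$ lies within $c\vb$ of $\mathcal B$. Since $\Theta$ has full column rank, there is a matrix $\Pi$ such that every window in $\mathcal B$ obeys
\begin{equation}\label{eq:arx}
y_\eta=\Pi\col(u_{[0,\eta]},y_{[0,\eta-1]}).
\end{equation}
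The planned and measured sequences both satisfy this recursion with errors of at most $c\Delta$. They have the same inputs and the same first $\eta$ outputs. Induction over the $L$ steps gives $\|\zeta_{s+i}-\bar y_i\|\le c\Delta$ for $i<L$. By \eqref{eq:mpc3}, $e_{s+L}\le c\Delta$.
\end{proof}

\begin{lemma}[Repeated cycles]\label{lem:repeat}
There is a constant $c_1\ge1$ with the following property. Suppose that cycles are repeated from a reception instant $s_0$ under the hypotheses of Lemma~\ref{lem:cycle}, and that all later outages are shorter than $T$. If $\theta\in[\mu,1)$ and
\begin{equation}\label{eq:small}
2c_1\Gamma_T\delta\le\theta^{L+T},
\end{equation}
then, for as long as the cycles continue,
\begin{equation}\label{eq:repeat}
e_t\le c\,\Gamma_T\big(\theta^{t-s_0-T}e_{s_0}+\vb\big).
\end{equation}
The constants $c_1$ and $c$ do not depend on $K$, $\delta$, $\theta$, or $T$.
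\end{lemma}
\begin{proof}
Let $s_0<s_1<\cdots$ be the endpoints of the cycles, so that $s_{k+1}\le s_k+L+T-1$. Combining \eqref{eq:grow} for zero input with \eqref{eq:cycle} and \eqref{eq:xi} gives a constant $c_1\ge1$ such that
\begin{equation}\label{eq:rec}
e_t\le c_1\Gamma_T\big(\delta e_{s_k}+\theta^{s_k-s_0}e_{s_0}+\vb\big),\qquad t\in[s_k+L,s_{k+1}].
\end{equation}
We claim that
\[
e_t\le2c_1\Gamma_T\big(\theta^{t-s_0-L-T}e_{s_0}+\vb\big)
\]
at $t=s_0$ and on all these intervals. This is clear at $s_0$. If it holds at $s_k$, then \eqref{eq:small} gives $\delta e_{s_k}\le\theta^{s_k-s_0}e_{s_0}+\vb$. Inserting this into \eqref{eq:rec} and using $s_k\ge t-L-T$ proves the claim on $[s_k+L,s_{k+1}]$. On $[s_k,s_k+L]$, apply the second bound in \eqref{eq:cycle}. Since $\theta^{-L}\le2^L$, we obtain \eqref{eq:repeat}.
\end{proof}

From now on, $\theta$, $\delta$, and $m$ are given by \eqref{eq:par}, and $K\ge K_0$. The threshold $K_0$ is chosen so that $\theta\ge\max\{\mu,1/\rb\}$, and so that $K$ exceeds $c_0$ and finitely many other constants of type $c$. This is possible because those constants do not depend on $K$. In particular,
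\[
2c_1\Gamma_\tau\delta\le c\rb^{-\tau}/K\le\rb^{-L-\tau}\le\theta^{L+\tau},
\]
so \eqref{eq:small} holds for every $T\le\tau$. The constant in \eqref{eq:repeat} also satisfies $c\,\Gamma_\tau\theta^{-\tau}\le K\rb^{\,2\tau}=1/\delta$. Hence, if outages are shorter than $\tau$, cycles repeated from $s_0$ with $\delta$-accurate data satisfy
\begin{equation}\label{eq:good}
e_t\le\delta^{-1}\big(\theta^{t-s_0}e_{s_0}+\vb\big).
\end{equation}

\begin{lemma}[One refresh]\label{lem:refresh}
Let a refresh start at $s$ with a level $a>0$ such that $a\ge e_s$, and let all later outages be shorter than $\tau$. Then it ends at some $t_*\le s+3Q\tau+c_K$, and
\[
e_t\le c_K\rb^{\,12Q\tau}(a+\vb),\qquad t\in[s,t_*].
\]
If $a\ge\vb$, then $\hat H^p$ is $\delta$-accurate.
\end{lemma}
\begin{proof}
An experiment started at $t'$ lasts $d\le m+\eta+\tau-1\le3\tau+c_K$ steps. Its inputs have norm at most $c\alpha\rb^{\,3d}$. By \eqref{eq:grow}, throughout the experiment,
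\[
a+e_t+\vb\le c\rb^{\,4d}(\alpha+\vb)\le c_K\rb^{\,12\tau}(a+e_{t'}+\vb).
\]
Applying this $Q$ times proves the first two statements.

Now let $a\ge\vb$. Then $\vb\le\alpha$, and $\|x_{t'}\|\le c\alpha$ by \eqref{eq:obs}. The difference $x_{t'+j}-\alpha x_j^\circ$ obeys \eqref{eq:sys} with zero input, so its norm is at most $c\alpha\rb^{\,j}$. Hence $\|\zeta_{t'+j}/\alpha-y_j^\circ\|\le c\rb^{\,j}$. For the index $j\ge m$ used in \eqref{eq:yhat}, equation \eqref{eq:self} gives $y_i^\circ=\lambda^{i-j}y_j^\circ$. Since $i<2\eta$ and $\lambda\ge\rb^{\,2}$,
\[
\|\hat y_i-y_i^\circ\|\le c(\rb/\lambda)^j\le c\rb^{-m}.
\]
Therefore $\|\hat H^p-H^p\|\le c\delta/K\le\delta$.
\end{proof}

The controller cannot check whether $a\ge\vb$. The next lemma shows that it does not need to. The data can be inaccurate only when $a<\vb$, and in that case the alarm test itself bounds the signals in terms of $\vb$.

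\begin{lemma}[One stage]\label{lem:stage}
Suppose that a stage with guess $\tau$ starts at $t_0$ and is never aborted. Then it raises finitely many alarms, and
\begin{equation}\label{eq:stage}
e_t\le c_K\rb^{\,32Q\tau}\big(\theta^{t-t_0}e_{t_0}+\vb\big),\qquad t\ge t_0 .
\end{equation}
If the attack lies in $\mathcal D_T$, then also $\limsup_te_t\le c_K\Gamma_T\vb$.
\end{lemma}
\begin{proof}
All outages after $t_0$ are shorter than $\tau$. Since $\Gamma_j$ is nondecreasing, we may replace $T$ with $\min\{T,\tau\}$. If $K\varepsilon\le\delta$, there are no alarms, and $\hat H^s$ is $\delta$-accurate by \eqref{eq:off}. Then \eqref{eq:good} and Lemma~\ref{lem:repeat} give both bounds.

Suppose therefore that $K\varepsilon>\delta$. Let $t_1<t_2<\cdots$ be the alarm times, and put $a_i=2e_{t_i}$ for $i\ge1$ and $a_0=0$. The test implies $a_1>0$ and $a_{i+1}>2a_i$. Call $[t_i,t_{i+1}]$ epoch $i$, with $t_{i+1}=\infty$ if no alarm follows. If $e_{t_0}>0$, then $t_1=t_0$, and we discard epoch $0$.

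\textbf{Step 1: A bound for arbitrary data.} In epoch $i\ge1$, Lemma~\ref{lem:refresh} bounds $e_t$ during the refresh. In particular, $b\le c_K\rb^{\,12Q\tau}(a_i+\vb)$. In epoch $0$ we have $b=0$. Every cycle of epoch $i$ starts with $e_s\le a_i+b/\delta$, uses inputs of norm at most $Ke_s$, and lasts fewer than $L+\tau$ steps. By \eqref{eq:grow}, on the whole epoch, including its endpoint,
\begin{equation}\label{eq:epoch}
e_t\le G(a_i+\vb),\qquad G:=c_K\rb^{\,(12Q+3)\tau}\ge1 .
\end{equation}

\textbf{Step 2: A large level ends the alarms.} Let $i\ge1$ and $a_i\ge\vb/\delta$. By Lemma~\ref{lem:refresh}, the new data are $\delta$-accurate. Then \eqref{eq:good} with $s_0=t_*$ gives $e_t\le\theta^{t-t_*}b/\delta+a_i$, so no later alarm occurs. Since the levels at least double, there are finitely many alarms.

\textbf{Step 3: Proof of \eqref{eq:stage}.} By Step 2, every epoch that is followed by an alarm has $a_i\le\vb/\delta$. For such an epoch, \eqref{eq:epoch} gives $a_{i+1}\le4G\vb/\delta$. So all levels are at most $4G\vb/\delta$, unless $t_1=t_0$ and $a_1\ge\vb/\delta$. Outside this exceptional case, \eqref{eq:epoch} gives
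\[
e_t\le5G^2\vb/\delta\le c_K\rb^{\,(24Q+8)\tau}\vb,\qquad t\ge t_0 .
\]
In the exceptional case there is exactly one refresh, and $\vb\le a_1=2e_{t_0}$. Lemma~\ref{lem:refresh} and $\theta\ge1/\rb$ give
\[
e_t\le c_K\rb^{\,15Q\tau}\theta^{t-t_0}e_{t_0},\qquad t\in[t_0,t_*].
\]
After $t_*$, inequality \eqref{eq:good} costs one more factor $K\rb^{\,2\tau}$. Both $24Q+8$ and $15Q+2$ are at most $32Q$, which proves \eqref{eq:stage}.

\textbf{Step 4: The ultimate bound.} Let $a$ be the level of the last epoch. If $a>\vb$, that epoch begins with a refresh that returns $\delta$-accurate data. Lemma~\ref{lem:repeat} then gives $\limsup_te_t\le c\Gamma_T\vb$.

If $a\le\vb$, then $\limsup e_s\le\vb$ along the starts of cycles, because no further alarm occurs. Each cycle lasts fewer than $L+T$ steps. Hence \eqref{eq:grow} and \eqref{eq:mpc4} give $\limsup_te_t\le c(K+2)\Gamma_{L+T}\vb\le c_K\Gamma_T\vb$.
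\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:sys}--\ref{as:data} hold, let $L\ge\eta+n_x$, and fix an exciting family of $Q$ pairs. There is $K_0$ such that, for every $K\ge K_0$, there is a constant $\gamma_K$ with the properties below. Neither $K_0$ nor $\gamma_K$ depends on the attack, on $x_0$, or on the offline or online noise. Consider system \eqref{eq:sys} with unconstrained inputs under Algorithm~\ref{alg}, and put $\theta=1-1/K$.
\begin{enumerate}
\item For every attack, every $x_0$, and all $\varepsilon$ and $\vb$,
\begin{equation}\label{eq:main}
\|x_t\|+\|u_t\|\le\gamma_K\,\rb^{\,135QT_t}\big(\theta^t\|x_0\|+\vb\big),\qquad t\ge0 .
\end{equation}
Thus the same controller gives global exponential ISS under every class $\mathcal D_T$, and in particular under \eqref{eq:dos}.
\item For every attack in $\mathcal D_T$, only finitely many refreshes occur, and
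\begin{equation}\label{eq:ult}
\limsup_{t\to\infty}\big(\|x_t\|+\|u_t\|\big)\le\gamma_K\,\Gamma_T\,\vb .
\end{equation}
If also $\varepsilon\le K^{-2}\rb^{-4T}$, no refresh occurs.
\item Fix the dimensions, $\eta$, $\rb$, $L$, $R_1$, $R_2$, the family, and $(x_0^s,u^s)$. Then $K_0$ and $\gamma_K$ can be chosen uniformly over any compact set of controllable plants that satisfy the hypotheses.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Step 1: Attacks in $\mathcal D_T$.} Let $\tau_1=1,\tau_2,\dots$ be the successive guesses. Stage $i$ can be aborted only by an outage whose length lies in $[\tau_i,T-1]$. Hence $2\tau_i\le\tau_{i+1}\le2T$. There are therefore at most $2+\log_2T$ stages, and $\sum_i\tau_i\le4T$.

Split $[\eta,\infty)$ into the stages and the zero-input waits that precede them. On each piece, with left endpoint $t'$, we have an estimate
\begin{equation}\label{eq:piece}
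e_t\le G'\big(\theta^{t-t'}e_{t'}+\vb\big),\qquad G'\ge1 .
\end{equation}
For a wait of length $d$, inequality \eqref{eq:grow} and $\theta\ge1/\rb$ give $G'=c\rb^{\,2d}$. The first wait has $d\le T$, and the wait before stage $i\ge2$ has $d\le\tau_i/2$.

For stage $i$, Lemma~\ref{lem:stage} gives $G'=c_K\rb^{\,32Q\tau_i}$. This also applies to a stage that is aborted at some time $t''$. Indeed, unblocking the channel from $t''$ onward prevents the abort and leaves $e_t$ unchanged for $t\le t''$.

Put $f_t:=\theta^t\|x_0\|+\vb$, so that $e_\eta\le cf_\eta$. If $e_{t'}\le Pf_{t'}$ with $P\ge1$, then \eqref{eq:piece} gives $e_t\le2G'Pf_t$ on that piece. Multiplying over all pieces yields
\[
e_t\le c_K^{\,2+\log_2T}\,\rb^{\,(128Q+6)T}f_t .
\]
The first factor is polynomial in $T$, so it is at most a constant of type $c_K$ times $\rb^{\,T}$. Also $128Q+7\le135Q$. Now \eqref{eq:obs} and $\|u_t\|\le e_{t+1}$ give \eqref{eq:main} with $T$ in place of $T_t$, for $t\ge\eta$. For $t<\eta$ the input is zero and the bound is immediate.

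\textbf{Step 2: Proof of 1) and 2).} Take any attack and any $t$. Unblocking the channel after $t$ does not change $x_t$ or $u_t$, and it produces an attack in $\mathcal D_{T_t}$. Step 1 then proves 1).

For an attack in $\mathcal D_T$, the last stage is never aborted. Lemma~\ref{lem:stage} and \eqref{eq:obs} give \eqref{eq:ult} and the finiteness of the number of refreshes. If $\varepsilon\le K^{-2}\rb^{-4T}$, then $\tau_i\le2T$ implies $K\varepsilon\le\delta$ in every stage, so no alarm occurs.

\textbf{Step 3: Proof of 3).} For controllable plants $\xi_t=0$, so we may take $\mu=1/2$. The constants above depend on the plant through three kinds of quantities.

The first are the norms of the system matrices, of $(\Theta^\top\Theta)^{-1}\Theta^\top$, and of the vectors $x_0^\circ$. These are continuous in the plant. The second is $\sup_j\Gamma_j/\rb^{\,j}$. On the compact set, $\max\{1,\rho\}$ stays below some $\rho'<\rb$. Cauchy's formula on $|z|=\rho'$ then bounds $\|A^j\|$ by a uniform multiple of $(\rho')^j$, which bounds this supremum.

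The third is $1/\sigma$ from Lemma~\ref{lem:cycle}. Since $M$ is continuous in the plant, it suffices to show that its rank is constant. Here $\im H=\mathcal B$ has dimension $n_x+n_u(\eta+1)$, so $\dim\ker H$ is constant. By \eqref{eq:arx}, an element of $\ker M$ consists of a noise-free trajectory that goes from the zero state to the zero state in $L-\eta$ steps, together with coefficients $g_i$ for its windows. By controllability,
\[
\dim\ker M=n_u(L-\eta)-n_x+L\dim\ker H ,
\]
which is constant.
\end{proof}

\begin{remark}[Input constraints]
The theorem of \cite{Liu} includes a constraint $u_t\in\mathbb U$. Suppose that $\mathbb U$ contains the ball of radius $u_{\max}>0$ about the origin. For attacks in $\mathcal D_T$, Algorithm~\ref{alg} respects the constraint whenever $\gamma_K\rb^{\,135QT}(\|x_0\|+\vb)\le u_{\max}$. This recovers a local constrained guarantee, now with no restriction on the offline noise. We make no claim about the size of this region.
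\end{remark}

\begin{remark}[Unbounded outages]
The rate $\theta$ does not depend on the attack. Without online noise, \eqref{eq:main} therefore gives exponential convergence whenever $T_t=o(t)$. An example is the attack that lets packets through only at perfect squares. It blocks a fraction one of all transmissions, so it violates \eqref{eq:dos} for every choice of parameters.
\end{remark}

\begin{remark}[Dependence of the tuning on the plant]
By 3), it is enough to know a compact set of controllable and observable plants that contains the true one. This set need not shrink as outages lengthen.

Some knowledge of the plant is necessary for a linear gain. Consider $x_{t+1}=px_t+u_t+w_t$ and $y_t=x_t$, with $\eta=1$, no attack, and no offline data. Suppose that a controller ensures $|u_t|\le\gamma(|x_0|+\vb)$ for $p=0$, where $\gamma\ge1$. Run it without noise from $x_0=1$ on a plant with $p\ge6\gamma$. The measurements available at time $t$ also arise for $p=0$ under the noise $w_j=px_j$, $j<t$. If $|x_{j+1}|\ge p|x_j|/2$ for all $j<t$, this noise is bounded by $2|x_t|$. Then $|u_t|\le3\gamma|x_t|$, and so $|x_{t+1}|\ge p|x_t|/2$. By induction, the state diverges.
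\end{remark}

\subsection{Fundamental limits}
Proposition~\ref{pro:bench} shows that \eqref{eq:ult} has the optimal order in $T$. We now explain why Algorithm~\ref{alg} is nonlinear at every scale, and why the gain in \eqref{eq:main} is larger than that in \eqref{eq:ult}.

Let $\Sigma_\beta$ denote the plant $(A,(1+\beta)B,C,D)$. A noise-free record of $\Sigma_0$ is also a record of $\Sigma_\beta$ with process noise $-\beta Bu_t^s$. Hence, if
\begin{equation}\label{eq:cons}
\beta_0\max_t\|Bu_t^s\|\le\varepsilon ,
\end{equation}
all the plants $\Sigma_\beta$ with $|\beta|\le\beta_0$ are consistent with that record.

Call a controller \emph{locally linear} if it agrees with some linear controller for as long as all past inputs and measurements remain in a fixed neighborhood of zero. The linear controller may be time-varying and may have unlimited memory. The algorithm of \cite{Liu} is locally linear when zero is interior to $\mathbb U$. Indeed, for small signals it solves a strictly convex quadratic program in which only the equality constraints are active. We say that a controller \emph{stabilizes} a plant if, without noise, $\sup_t(\|x_t\|+\|u_t\|)\to0$ as $x_0\to0$.

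The first statement below is a gain-margin bound in the spirit of \cite{KPT}. The third uses the resisting-oracle construction of \cite{NY}. A related argument gives lower bounds for control without packet losses in \cite{CH}.

\begin{theorem}\label{thm:limits}
Let $T\ge3$ and $0<\beta_0\le1/2$, and let the attack be $\ell^{(T)}$. Consider a causal deterministic controller, which may know $T$ and $\beta_0$.
\begin{enumerate}
\item If it is locally linear and stabilizes $\Sigma_\beta$ for all $|\beta|\le\beta_0$, then $\beta_0\rho^T\le4$.
\item Suppose that, for $x_0=0$ and all bounded noise, it ensures $\sup_t\|x_t\|\le\gamma\vb$ on both $\Sigma_{\beta_0}$ and $\Sigma_{-\beta_0}$. Then $\gamma\ge\beta_0\|A^{2T-1}\|$.
\item Let $n_x=n_u=n_y=3k+1$ with $k\ge1$, and let $\eta=1$, $A=\rho I$ with $\rho>1$, $C=I$, and $D=0$. If the controller ensures the bound in 2) for every $B$ with $\|B-I\|\le\beta_0$, then $\gamma\ge\frac12\beta_0^k\rho^{(k+1)T-1}$.
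\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Proof of 1).} Run the associated linear controller on $\Sigma_\beta$ without noise. The inputs of the first period do not depend on $\beta$. By \eqref{eq:blind}, each period raises the degree of the signals in $\beta$ by at most one. Hence $x_{kT}=P_k(\beta)x_0$, where $P_k$ is a matrix polynomial of degree at most $k$. Also $P_k(-1)=A^{kT}$.

For $|\beta|\le\beta_0$ and small $x_0$, the actual and linear closed loops coincide. Therefore $\sup_k\|P_k(\beta)\|<\infty$. The closed sets
\[
E_J:=\{\beta:\ |\beta|\le\beta_0,\ \sup_k\|P_k(\beta)\|\le J\}
\]
thus have measure $|E_J|\to2\beta_0$ as $J\to\infty$. The Remez inequality \cite[Section 5.1]{BE} gives
\[
\max_{|\beta|\le1}|p(\beta)|\le(8/|E|)^k\sup_{\beta\in E}|p(\beta)|
\]
for every real polynomial $p$ of degree at most $k$ and every set $E\subseteq\{|\beta|\le1\}$ of positive measure. So every entry of $A^{kT}$ has modulus at most $J(8/|E_J|)^k$. Taking $k$th roots gives $\rho^T\le8/|E_J|$. Now let $J\to\infty$.

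\textbf{Proof of 2).} Without noise, the hypothesis forces $x_t=0$ and $Bu_t=0$, so the two plants have the same run. Now apply a unit vector $w_0$ and no other noise. By \eqref{eq:blind}, the inputs of the first period are unchanged. Both plants thus have $x_t=A^{t-1}w_0$ for $1\le t\le T$, and they receive the same inputs during the second period. Their states at time $2T$ are
\[
x^\pm=A^{2T-1}w_0+(1\pm\beta_0)X
\]
with a common vector $X$. Therefore $(1+\beta_0)x^--(1-\beta_0)x^+=2\beta_0A^{2T-1}w_0$. The left side has norm at most $2\gamma$. Maximizing over $w_0$ gives the claim.

\textbf{Proof of 3).} Apply a unit vector $w_0=d_1$ and no other noise. For $t\ge1$,
\[
x_t=\rho^{t-1}d_1+Bq_t,\qquad q_t:=\sum_{j<t}\rho^{t-1-j}u_j .
\]
Put $\mathcal Q_i:=\{q_{iT-1},q_{iT}\}$. As in 2), and because $B$ is invertible, $\mathcal Q_1=\{0\}$. The vectors in $\mathcal Q_{i+1}$ depend on $B$ only through its action on $\mathcal Q_1,\dots,\mathcal Q_i$.

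We construct orthonormal vectors $d_1,\dots,d_{k+1}$, with $d_i$ orthogonal to $\mathcal Q_1,\dots,\mathcal Q_i$. Given $d_1,\dots,d_i$, define
\[
B_i:=I+\beta_0\sum_{l<i}d_{l+1}d_l^\top .
\]
For $i\le k$, run the controller with $B=B_i$. Choose a unit vector $d_{i+1}$ orthogonal to $d_1,\dots,d_i$ and to $\mathcal Q_2,\dots,\mathcal Q_{i+1}$. These are at most $3i<n_x$ vectors, so the choice is possible. The difference $B_{i+1}-B_i=\beta_0d_{i+1}d_i^\top$ vanishes on $\mathcal Q_1,\dots,\mathcal Q_i$. Hence passing to $B_{i+1}$ leaves $\mathcal Q_1,\dots,\mathcal Q_{i+1}$ unchanged.

Finally, take $B=B_{k+1}$ and $\phi:=\sum_{l=1}^{k+1}(-\beta_0)^{k+1-l}d_l$. Then $\|B-I\|\le\beta_0$ and $\|\phi\|\le2$, and a telescoping sum gives $\phi^\top B=d_{k+1}^\top$. Since $d_{k+1}$ is orthogonal to $q_{(k+1)T}$,
\[
2\gamma\ge|\phi^\top x_{(k+1)T}|=\beta_0^k\rho^{(k+1)T-1}.\qedhere
\]
\end{proof}

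\begin{remark}[Size of the trade-off without probing]
Let $\rho>1$. By \eqref{eq:cons} and statement 1), a locally linear controller can stabilize all consistent plants only if $\varepsilon=O(\rho^{-T})$. Conversely, for $\varepsilon>0$, repeat cycles with $\hat H^s$ and with $\delta$ equal to the right side of \eqref{eq:off}. Apply Lemma~\ref{lem:repeat} with $\theta$ so close to one that $\theta^{L+T}\ge1/2$. It gives global exponential ISS under $\mathcal D_T$ whenever $\varepsilon\Gamma_T$ is below a constant. If $\|A^j\|=O(\rho^j)$, the two conditions have the same order $\rho^{-T}$.
\end{remark}

\begin{remark}[Price of learning]
For $\rho>1$, statement 2) shows that the model-based peak gain $O(\Gamma_T)$ is out of reach.

For the plants in 3), take $\rb=\rho^2$ and a family from Lemma~\ref{lem:family}b) that is exciting for $B=I$. It remains exciting for $\|B-I\|\le\beta_0$ when $\beta_0$ is small, because full row rank of $Z$ is an open condition. Theorem~\ref{thm:main} then gives a uniform peak gain $O(\rho^{270(4n_x+1)T})$. The lower bound is $\Omega(\rho^{n_xT/3})$. On these plants, the best exponent of $\rho^T$ is therefore of order $n_u+n_y$. The numerical factors are far apart, and we have not tried to optimize them.
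\end{remark}

\section{Numerical Example}
The numbers in this section come from the formulas above, not from a simulation. Consider $x_{t+1}=2x_t+u_t+w_t$ and $y_t=x_t$, with $\eta=1$. Let the offline input satisfy $|u_t^s|\le1$, and let $\varepsilon=10^{-2}$.

Even a record that happens to be noise-free is consistent with $\Sigma_\beta$ for all $|\beta|\le10^{-2}$. The attack $\ell^{(9)}$ alternates seven losses with two receptions, and it has $1/\nu_f+1/\nu_d=8/9$. Since $10^{-2}\cdot2^9>4$, every locally linear controller fails to stabilize some consistent plant under this attack.

For Algorithm~\ref{alg}, take $\rb=2.2$, the rates $5$, $6$, and $7$, and $r_j=1$. This family is exciting by Lemma~\ref{lem:family}a). By Theorem~\ref{thm:main}, one value of $K$ gives global exponential ISS for all these plants $\Sigma_\beta$ and all $T$. For $\Sigma_0$, the experiment with $\lambda=5$ obeys
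\[
\Big|\frac{\zeta_{t'+j}}{\alpha5^j}-\frac13\Big|\le\Big(\frac25\Big)^j\Big(\frac{|x_{t'}|+\vb}{\alpha}+\frac13\Big).
\]
Delaying the packet thus only improves the error bound. At $j=20$ the factor $(2/5)^j$ is about $1.1\times10^{-8}$, but the input has grown by a factor of about $10^{14}$.

Part of this cost is unavoidable. For $T=20$, the model-based gain is of the order of $\Gamma_{20}\approx10^6$. By Theorem~\ref{thm:limits}, any deterministic controller has a peak gain of at least $10^{-2}\cdot2^{39}\approx5.5\times10^9$ on some consistent plant.

\section{Conclusions}
For stabilizable and observable linear systems with unconstrained inputs, noisy data need not limit resilience against DoS on the sensor channel. With tuning that depends on the plant but not on the attack or the noise, convex predictive control with occasional probing achieves global exponential ISS for all bounded noise and all bounded outages. Its ultimate bound has the model-based order.

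The price is a transient that can be very large. For exponentially unstable plants, some increase over the model-based transient is unavoidable for deterministic controllers. The exact exponent of the best peak gain remains open, as does the best achievable region of attraction under input constraints.

\end{document}
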